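# ON THE CONVERGENCE OF PFLUG'S STEP-SIZE RULE FOR QUADRATIC PROBLEMS WITH I.I.D. ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pflug (1983, Theorem 4.3) asserts that two step-halving algorithms converge almost surely on a positive definite quadratic function when the gradient errors have constant covariance. As printed, the assertion is false. We give an elementary proof for the first algorithm, with the sign used in Pflug's derivation in place of the one in his listing, and with i.i.d. centered errors of finite variance. The initial step is arbitrary and the covariance may be singular. Counterexamples show that the printed sign fails, that constant covariance alone is insufficient, and that the second algorithm need not converge.

## 1. INTRODUCTION AND HISTORY OF THE RULE

Let $h(x)=\frac12x'Ax$ on $\mathbb R^p$, with $A$ symmetric and positive definite. The minimum point $0$ is sought by the recursion

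$$X_{n+1}=X_n-a_nY_n ,\tag{1}$$

where $Y_n$ estimates the gradient $AX_n$. Robbins and Monro (1951) fixed the step sizes in advance. Kesten (1958) lowered the step whenever two successive estimates disagreed in sign, and Delyon and Juditsky (1993) treated this idea in several dimensions. Both schemes keep $\sum a_n=\infty$ by construction. Pflug (1983) proposed instead to halve the step, so that neither $\sum a_n=\infty$ nor $\sum a_n^2<\infty$ is automatic.

His first algorithm (his 4.1) makes three observations in the $n$th pass, with errors $Z_n^1,Z_n^2,\tilde Z_n$. Put

$$Z_n=\tfrac12(Z_n^1+Z_n^2),\qquad D_n=\tfrac12(Z_n^1-Z_n^2).$$

Two observations at $X_n$ and one at the probe point $X_n+a_nD_n$ give

$$Y_n=AX_n+Z_n,\qquad \delta_n=D_n'\bigl(A(X_n+a_nD_n)+\tilde Z_n\bigr).\tag{2}$$

Let $N_0=0$. Let $N_{j+1}$ be the first $n\ge N_j+2$ for which, with $N=N_j$,

$$\frac1{n-N}\sum_{k=N}^{n-1}Y_k'Y_{k+1}\ \le\ \frac32\cdot\frac1{n-N+1}\sum_{k=N}^{n}\delta_k .\tag{3}$$

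The passes $N_j<n\le N_{j+1}$ form the $j$th *epoch*, in which $a_n=\alpha_j:=2^{-j}a$. The source does not specify $Y_0$ and $\delta_0$, and we allow any constants. Since a limit is at issue, the stopping tolerance is set to zero.

Pflug's Theorem 4.3 claims that $X_n\to0$ a.s. for this algorithm and for a second one, provided the error covariance is constant. **The claim cannot be proved in full, because it is false in three respects.**

(i) His derivation and his proof use the probe $X_n+a_nD_n$, as in (2), but his listing has $X_n-a_nD_n$. The listed version can fail (Example 2.1).

(ii) His proof relies on a stationary process computed for i.i.d. errors, but the statement asks only for constant covariance. That is not enough (Example 2.2).

(iii) The second algorithm can fail with either sign, even for i.i.d. errors (Example 2.3).

We prove what remains: *for i.i.d. centered errors of finite variance, the process (1)–(3) converges a.s. to zero from every starting point and every initial step* (Theorem 4.1).

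The published argument takes only a few lines, but it is incomplete. In the case $a_n\to0$ it infers $X_n\to0$ without justification, and Example 2.3 contradicts this inference. Our proof is longer than those lines. It dispenses with stationary distributions of (1) and their autocovariances, and rests on two elementary lemmas and textbook limit theorems. We know of no earlier complete proof, although we could not consult Pflug (1988, 1990).

The closest later work concerns a single epoch. Chee and Toulis (2018) studied whether an inner-product test eventually fires, and Pesme, Dieuleveut and Flammarion (2020) showed that it tends to fire too early. For a multiplicative sign rule, Plakhov and Cruz (2005) obtained convergence to a point that need not be a root.

Several ingredients below are borrowed.

- The stationary mean of identity (5) is a fluctuation-dissipation relation of Yaida (2019).
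- Step 2 is a Wald-type argument with control of the overshoot, in the spirit of Lorden (1970).
- Step 3 is the usual argument of Robbins and Siegmund (1971).
- Lemma 3.2 adapts the cut times of random walks (Erdős and Taylor, 1960).
- The countable covering in Step 4 also occurs in Lemma 2 of Plakhov and Cruz.
- Rare large errors, as in Example 2.2, are a familiar device; see, for instance, Colao and Foglia (2026).

The proof occupies Sections 3 and 4 and does not depend on Section 2.

## 2. COUNTEREXAMPLES

Here $p=1$ and $A=1$.

**2.1 Example (The printed sign).** Use the probe $X_n-a_nD_n$. Let the errors be independent fair signs, and let $a=1$ and $X_1=Y_0=\delta_0=0$. If the step is held at $1$, then

$$X_{k+1}=-Z_k,\qquad Y_k=Z_k-Z_{k-1},\qquad \delta_k=D_k(X_k-D_k+\tilde Z_k),$$

with $Z_0=0$. The averages of $Y_kY_{k+1}$ and of $\delta_k$ both tend to $-\frac12$. Hence, for some $K>0$, there is positive probability that

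$$\sum_{k=0}^{m-1}Y_kY_{k+1}\ge-0.6m-K,\qquad \frac32\sum_{k=0}^m\delta_k\le-0.7m+K\qquad\text{for all }m .$$

Precede such a trajectory by $L\ge2K+1$ passes with errors $(1,-1,-1)$. Each leaves $X=Y=0$ and has $\delta=-2$, so (3) fails during these passes. Afterwards the left side of (3) is at least $-0.6$ and the right side is at most $-0.7$. Thus, with positive probability, the step is never halved and $X_{k+1}=-Z_k$ does not converge.

**2.2 Example (Constant variance alone).** Use (1)–(3), with $X_1$ and $a\in(0,1)$ algebraically independent. Let all errors be independent. In pass $n$ let each take the values $\pm10\sqrt n$ with probability $1/(200n)$ apiece, and be $0$ otherwise. The mean is always $0$ and the variance is always $1$.

Every point queried in pass $n$ has the form $P(a)X_1+Q(a)$, where $P,Q$ are polynomials with algebraic coefficients and $\deg P=n-1$. Such a point is nonzero and determines $n$. The error law may therefore be regarded as a function of the query point alone.

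Call a pass noisy if one of its errors is nonzero. If $N\ge1$ and none of the passes $N,\dots,n$ is noisy, then $\delta_k=0$ and $Y_kY_{k+1}=(1-a_k)X_k^2>0$ throughout (3), so the test fails. Each pass lies in at most two of the ranges $[N_j,N_{j+1}]$. Hence $a_n\ge2^{-1-2J_n}a$, where $J_n$ counts the noisy passes up to time $n$.

Almost surely $J_n\sim0.03\log n$, so $a_n\sqrt n\to\infty$. By the Borel–Cantelli lemma, $|Z_n|=5\sqrt n$ infinitely often. Since $a_nZ_n=(1-a_n)X_n-X_{n+1}$, the sequence $X_n$ is a.s. unbounded.

**2.3 Example (The second algorithm).** This algorithm (Pflug's 4.2) has counters $k$ and $n$, each raised by one in every pass, with $k=2$ and $n=1$ in the first pass. It keeps the mean $\gamma$ and the mean square $\eta$ of the latest $k-1$ products of successive $Y$'s, leaving both unchanged when $k=1$. It also updates $\delta:=\frac{n-1}n\delta+\frac1nD\tilde Y$, where $\tilde Y$ is the observation at the probe. With a constant $t>0$ and $\Delta=t(\eta-\gamma^2)/k$, it then decides as follows:

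- if $\gamma\le\frac32\delta-\Delta$, it halves $a$ and $\delta$ and sets $k=0$;
- otherwise, if $\gamma\ge\frac32\delta+\Delta$, it sets $k=n=0$;
- otherwise it makes no decision.

Read literally, this is degenerate. The first pass has $\Delta=0$, so every later pass has $k=1$ and $\Delta=0$, and $\gamma$ never changes. Take zero errors, $X_1=1$ and $a=3$. If $\gamma>0$, then $X_n=(-2)^{n-1}$. If $\gamma\le0$, then $X_n\to\prod_{j\ge0}(1-3\cdot2^{-j})\ne0$.

The obvious repair is to allow decisions only when $k\ge k_0$, for some fixed $k_0\ge2$. This also fails. Take fair signs as errors, $X_1=0.005$, initial $Y=0$, an integer $L\ge\max(k_0,6t+2)$, and $a\le0.0005/L$. While $|X|\le0.01$ we have $|\delta|\le1.02$ and $0\le\eta-\gamma^2\le1.05$. Call a pass *pure* if $Z^1=Z^2$. Then $D=0$, and $Y$ is within $0.01$ of the common sign.

Compare two runs of $L$ pure passes that start with the same sign, one keeping it and one alternating. If neither produced a decision, they would end with the same $k$ and $\delta$, and both would satisfy $(k-1)|\gamma-\frac32\delta|<1.05t$. But their values of $(k-1)\gamma$ would differ by at least $1.9(L-1)>2.1t$. So one of the runs forces a decision.

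After a decision, $\delta$ is halved or discarded. Further alternating pure passes therefore keep $\frac32|\delta|\le0.77$ and give $\gamma\le-0.97$ for $k\ge2$. They force a halving within $L$ passes.

Thus, as long as $X\in[0.002,0.008]$, the next $2L$ passes contain a halving with conditional probability at least $16^{-L}$. The expected distance travelled before leaving this interval is then at most $1.01\cdot2a\cdot2L\,16^L$. For small $a$, with probability at least $\frac12$, the process never leaves the interval, although $a_n\to0$.

## 3. TWO LEMMAS

We use the ergodic theorem for integrable functions of an i.i.d. sequence, and the a.s. convergence of a supermartingale that is bounded below by an integrable variable. We also use the following strong law (Williams, 1991, §§12.13–12.14).

**(M)** Let $M_n$ be a martingale with square-integrable terms, and let $\langle M\rangle_n$ be the sum of the conditional variances of its increments. Almost surely, $M_n$ converges if $\langle M\rangle_\infty<\infty$, and $M_n/\langle M\rangle_n\to0$ otherwise.

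The first lemma will bound the overshoot at the end of an epoch.

**3.1 Lemma.** *Let $\xi\ge0$, $E\xi^2<\infty$ and $\varepsilon>0$. There are numbers $0\le R_0\le R_1\le\cdots$ such that*

$$E(\xi-R_j)^+\le\varepsilon\alpha_j,\qquad \sum_j\alpha_jR_j<\infty .$$

*Proof.* The function $\phi(r)=E(\xi-r)^+$ is continuous and decreases to zero. Let $R_j$ be the least $r\ge0$ with $\phi(r)\le\varepsilon\alpha_j$. Summing a geometric series,

$$\sum_j\alpha_jR_j=\int_0^\infty\sum_{j:\,\varepsilon\alpha_j<\phi(r)}\alpha_j\,dr\le\frac2\varepsilon\int_0^\infty\phi(r)\,dr=\frac{E\xi^2}{\varepsilon}.\qquad\square$$

The second lemma will supply times that no finite epoch can cross.

**3.2 Lemma.** *Let $(\omega_k)_{k\in\mathbb Z}$ be i.i.d. random vectors and let $\omega^*$ be a point of their support. For $i=1,2$, let $f_i$ be continuous with $f_i(\omega^*,\omega^*)>0$, and let $f_{i,k}=f_i(\omega_k,\omega_{k+1})$ be integrable with positive mean. Then a.s. there are infinitely many $s>0$ such that*

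$$\sum_{k\in I}f_{i,k}>0\quad\text{for } i=1,2 \text{ and every finite integer interval } I\ni s .$$

*Proof.* Choose $c>0$ and a neighborhood $B$ of $\omega^*$ with $f_1,f_2\ge c$ on $B\times B$. By the ergodic theorem, the partial sums in either direction from $0$ are a.s. bounded below. So, for some $K>0$, each of the events

$$\Bigl\{\omega_0\in B,\ \sum_{k=0}^nf_{i,k}>-K\ \ \forall n,i\Bigr\},\qquad \Bigl\{\omega_0\in B,\ \sum_{k=-n}^{-1}f_{i,k}>-K\ \ \forall n,i\Bigr\}$$

has positive probability.

Take an integer $L>K/c$. Require the first event with the origin moved to $L$, the second with the origin moved to $-L$, and $\omega_k\in B$ for $|k|<L$. These three requirements are independent. Together they make every sum over $[0,n]$ or $[-n,-1]$ positive. Hence $s=0$ has the stated property with positive probability, and the ergodic theorem gives infinitely many such $s>0$. $\square$

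## 4. CONVERGENCE OF THE RULE

**4.1 Theorem.** *Let $A$ be symmetric and positive definite. Let the errors $Z_n^1,Z_n^2,\tilde Z_n$ $(n\ge1)$ be i.i.d. with mean zero and finite covariance matrix $C$, possibly singular or zero. For all starting values $X_1,Y_0,\delta_0$ and $a>0$, the process (1)–(3) satisfies $X_n\to0$ almost surely.*

*Proof.* Let $\mathcal F_k$ be generated by the first $k$ passes. Then $X_k$ and $a_k$ are $\mathcal F_{k-1}$-measurable, and $X_k$ is square integrable because $a_k\le a$. Write

$$G_k=AX_k,\qquad u_k=Y_k'Y_{k+1},\qquad \tau=E\,Z_k'AZ_k=E\,D_k'AD_k=\tfrac12\operatorname{tr}(AC).$$

For $k\ge1$, direct expansion gives

$$u_k=G_k'Y_k-a_kY_k'AY_k+Y_k'Z_{k+1},\tag{4}$$

$$h(X_{k+1})=h(X_k)-a_kG_k'Y_k+\tfrac12a_k^2Y_k'AY_k,\tag{5}$$

$$\delta_k=a_kD_k'AD_k+\nu_k,\qquad \nu_k:=D_k'(G_k+\tilde Z_k).\tag{6}$$

The test (3) can be written as

$$\sum_{k=N}^{n-1}u_k\le\theta\sum_{k=N}^n\delta_k,\qquad \theta=\frac32\Bigl(1-\frac1{n-N+1}\Bigr)\in\Bigl[1,\frac32\Bigr].$$

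**Step 1. Either $C=0$ and $X_n\to0$, or $C\neq0$ and every epoch ends a.s.**

Suppose that the epoch following time $N$ never ends, and let $\alpha$ be its step size. Eliminating $G_k'Y_k$ between (4) and (5), summing, and using $h\ge0$, we obtain

$$\sum_{k=N}^{n-1}u_k\le O(1)-\frac\alpha2\sum_{k=1}^{n-1}Y_k'AY_k+\sum_{k=1}^{n-1}Y_k'Z_{k+1}.\tag{7}$$

Let $C=0$, so that $Z_k=0$ and $\delta_k=0$ for $k\ge1$. In an infinite epoch the left side of (7) is bounded below. Hence $\sum|Y_k|^2<\infty$ and $AX_k=Y_k\to0$. If instead all epochs end, then eventually $a_k\|A\|<1$, and $u_k=G_k'(I-a_kA)G_k$ is positive unless $X_k=0$. A later halving therefore forces some $X_k$ to vanish, and the process stays at zero.

From now on let $C\ne0$, so that $\tau>0$. Put $s_n=n+\sum_{1\le k<n}|Y_k|^2$. Since $G_{k+1}=(I-a_kA)Y_k-Z_k$, we have $\sum_{k\le n}|G_k|^2=O(s_n)$ a.s. The martingales $\sum_{k<n}Y_k'Z_{k+1}$ and $\sum_{k\le n}\nu_k$ thus have accumulated conditional variances $O(s_n)$. By (M), both are $o(s_n)$. In an infinite epoch, (6) and (7) would give

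$$\sum_{k=N}^{n-1}u_k-\theta\sum_{k=N}^n\delta_k\le-\frac\alpha2\sum_{k=1}^{n-1}Y_k'AY_k-\alpha\tau n+o(s_n).$$

This is eventually negative, a contradiction.

Each $N_j$ is now a finite stopping time, at which the algorithm restarts with fresh errors and new starting values. Conditioning on $\mathcal F_{N_j}$ for a large fixed $j$, we may assume that $a\|A\|\le\frac12$.

**Step 2. The expectations**

$$V_n=E\sum_{k=1}^na_k^2,\qquad \Gamma_n=E\sum_{k=1}^na_k|G_k|^2$$

**are bounded.**

We bound each in terms of the other. By (5),

$$E\bigl(h(X_{k+1})\mid\mathcal F_{k-1}\bigr)\le h(X_k)-\tfrac34a_k|G_k|^2+\tfrac12\tau a_k^2,\tag{8}$$

and therefore

$$\Gamma_n\le\tfrac43h(X_1)+\tfrac23\tau V_n.\tag{9}$$

The reverse bound comes from the last failed test of each epoch. Let $b_k=\min(D_k'AD_k,K)$, with $K$ so large that $\beta:=Eb_k>\frac23\tau$. Put $\mu_k=G_k'(Z_k+Z_{k+1})+Z_k'Z_{k+1}$. By (4) and (6),

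$$u_k\le|G_k|^2+\mu_k,\qquad \delta_k-\nu_k\ge a_kb_k\ge0 .$$

These inequalities also hold for $k=0$ if we set $a_0=a$, $G_0=0$, $b_0=0$, $\mu_0=u_0$ and $\nu_0=\delta_0$. Define

$$w_k=a_kb_k+\tfrac32\nu_k-\mu_k,\qquad e_k=a_kb_k+\tfrac32|\nu_k|+|\mu_k| .$$

Then $|w_k|\le e_k$, and $E(w_k\mid\mathcal F_{k-1})=\beta a_k$ for $k\ge1$.

Fix $n$. For an epoch with $N=N_j<n$, let $T=\min(N_{j+1},n)$. We claim that

$$\sum_{k=N+1}^Tw_k\le\sum_{k=N}^{T-1}|G_k|^2+4\max_{N\le k\le T}e_k.\tag{10}$$

This is trivial if $T\le N+2$. Otherwise the test failed at time $T-1$. With $\bar\nu$ the mean of $\nu_N,\dots,\nu_{T-1}$, this gives

$$\sum_{k=N}^{T-2}\bigl(|G_k|^2+\mu_k\bigr)>\theta\sum_{k=N}^{T-1}\delta_k\ge\sum_{k=N}^{T-1}\bigl(a_kb_k+\tfrac32\nu_k\bigr)-\tfrac32\bar\nu .$$

Thus $\sum_{k=N}^{T-1}w_k\le\sum_{k=N}^{T-2}|G_k|^2-\mu_{T-1}+\frac32\bar\nu$. Adding $w_T-w_N$ proves (10).

It remains to bound the maximum. For $k\ge1$ we have $e_k\le(1+|G_k|)\xi_k$, where

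$$\xi_k=aK+(1+|Z_k|)(1+|Z_{k+1}|)+\tfrac32|D_k|(1+|\tilde Z_k|).$$

The $\xi_k$ are identically distributed and $\xi_k$ is independent of $\mathcal F_{k-1}$. They are square integrable, since each product has independent factors. Take $\varepsilon>0$ and the numbers $R_j$ of Lemma 3.1 for $\xi=\xi_1$. Put $r_0=e_0$ and, for $k$ in epoch $j$,

$$r_k=\varepsilon|G_k|^2\xi_k^2+(\xi_k-R_j)^+ .$$

The epoch of pass $k$ is known at time $k-1$, so

$$E(r_k\mid\mathcal F_{k-1})\le\varepsilon E\xi^2\,|G_k|^2+\varepsilon a_k\qquad(k\ge1).$$

Since $x\le\varepsilon^{-1}+\varepsilon x^2$ and the $R_j$ are nondecreasing,

$$\max_{N\le k\le T}e_k\le\varepsilon^{-1}+R_j+\sum_{k=N}^Tr_k .$$

Insert this in (10), multiply by $\alpha_j$, and sum over the epochs. Each $k$ lies in at most one range $[N,T-1]$ and at most two ranges $[N,T]$, always with weight $\alpha_j\le a_k$. Hence

$$\sum_{k=1}^na_kw_k\le\sum_{k=1}^na_k|G_k|^2+8\sum_{k=0}^na_kr_k+4\sum_{j\ge0}\alpha_j(\varepsilon^{-1}+R_j).$$

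The last series converges by Lemma 3.1, and $r_0$ is integrable. Taking expectations,

$$\beta V_n\le(1+8\varepsilon E\xi^2)\,\Gamma_n+8\varepsilon V_n+K_\varepsilon,\tag{11}$$

with $K_\varepsilon$ independent of $n$. Choose $\varepsilon$ so that $\frac23\tau(1+8\varepsilon E\xi^2)+8\varepsilon<\beta$. Then (9) and (11) bound both $V_n$ and $\Gamma_n$.

**Step 3. $X_n$ converges a.s.**

By (8) and Step 2, $h(X_n)-\frac\tau2\sum_{1\le k<n}a_k^2$ is a supermartingale bounded below by an integrable variable. So $h(X_n)$ converges. Moreover, $\sum a_k^2$ and $\sum a_k|G_k|^2$ are a.s. finite.

If $\sum a_k=\infty$, then $\liminf|G_k|=0$, so $h(X_n)\to0$ and $X_n\to0$. If $\sum a_k<\infty$, then $\sum a_kG_k$ converges because $G_k$ is bounded, and $\sum a_kZ_k$ converges by (M). Again $X_n$ converges.

**Step 4. The limit is zero.**

Fix $g\ne0$. Since the errors have mean zero, their support contains a point $z$ with $g+z\ne0$. Choose $c$ with $0<c<\min(|g|^2,|g+z|^2)$. Whenever $|G_k-g|$, $|G_{k+1}-g|$ and $a_k$ are all at most $\rho\le1$, we have

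$$\begin{aligned}u_k-c&\ge f_{1,k}:=(g+Z_k)'(g+Z_{k+1})-c-\rho\zeta_k,\\ c-\tfrac32\delta_k&\ge f_{2,k}:=c-\tfrac32D_k'(g+\tilde Z_k)-\rho\zeta_k,\end{aligned}\tag{12}$$

where $\zeta_k=1+2|g|+|Z_k|+|Z_{k+1}|+\frac32(|D_k|+D_k'AD_k)$.

The $f_{i,k}$ are continuous, integrable functions of $\omega_k=(Z_k^1,Z_k^2,\tilde Z_k)$ and $\omega_{k+1}$. For $\rho=0$ their means are $|g|^2-c$ and $c$, and their values at $\omega_k=\omega_{k+1}=(z,z,z)$ are $|g+z|^2-c$ and $c$. All four numbers are positive. So Lemma 3.2 applies for some $\rho=\rho(g)>0$, after extending the errors to a two-sided i.i.d. sequence.

Suppose that $|\lim G_k-g|<\rho(g)$. Since $a_k\to0$, (12) holds for all large $k$. Take a time $s$ from Lemma 3.2, and let $N_j\le s<N_{j+1}$. Choose $s$ so late that (12) holds for all $k\ge N_j$. At $n=N_{j+1}$, both ranges of summation in (3) contain $s$. The left side of (3) therefore exceeds $c$, while the right side is less than $c$. This contradicts the definition of $N_{j+1}$.

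Thus $\lim G_k$ lies in the open ball of radius $\rho(g)$ about $g$ with probability zero. Countably many of these balls cover $\mathbb R^p\setminus\{0\}$. Hence $AX_n\to0$, and so $X_n\to0$, almost surely. $\square$
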